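# Thin First-Order Orderings of Propositions Reduce to Qualitative Possibility on Finite Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier showed that qualitative possibility is definable by a modal formula. We prove a converse. Consider any first-order sentence that preorders all the propositions of every frame in an elementary class. The frames need carry no ordering of worlds, and no postulate of uncertainty is assumed. We show that either some countable frame has continuum many pairwise incomparable propositions, or a single formula covers the propositions of every frame by chains indexed by tuples of worlds. In the second, *thin*, case, the ordering is on finite frames a possibility ordering up to translation: propositions are translated into sets of tuples and compared by Boutilier's formula. Both the translation and the accessibility relation are first-order definable. Consequently, a thin ordering has only polynomially many levels on finite frames, and cannot agree with a strictly positive probability on large ones.

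## 1 Introduction

Several numerical theories of uncertainty have qualitative counterparts, which record only whether one proposition is at least as likely as another. For possibility theory (Dubois 1986; Fariñas del Cerro and Herzig 1991), the counterpart has a particularly simple semantics, going back to Lewis (1973). Boutilier (1992) captured it with ordinary modalities for accessible and inaccessible worlds, and used this to relate possibility to ε-semantics (Adams 1975; Pearl 1988). He closed by pointing to three further subjects: partially ordered degrees, belief functions and probability.

One would like to know how far his method can go. We might add accessibility relations, impose other first-order conditions on them, and use a more elaborate defining formula. Which orderings of propositions could we then obtain?

We answer this for every ordering that is *thin*, meaning that no countable frame has uncountably many pairwise incomparable propositions. Total orderings and orderings of bounded width are thin. Our first result is a dichotomy: over an elementary class of frames, a definable ordering either has an antichain of size continuum on a countable frame, or is covered by one definable family of chains. Our main result is that, on finite frames, every thin ordering is Boutilier's ordering applied to translated propositions, in a model definable inside the frame. An ordering of worlds is therefore not a special feature of possibility theory. An ordering of tuples of worlds can be recovered from any thin definable comparison.

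It follows that the *drowning effect* of possibilistic reasoning, its insensitivity to less important information (Benferhat et al. 1993), is shared by all such comparisons. For total comparisons we also give a representation on infinite frames, which uses several accessibility relations and does not assert their definability.

Earlier work on qualitative uncertainty typically starts from postulates (Dubois and Fargier 2004), or from a particular way of lifting an ordering of worlds (Halpern 1997; Harrison-Trainor, Holliday and Icard 2017). The closest mathematical precedent is due to Harrington, Marker and Shelah (1988). They proved that a thin Borel ordering is a countable union of Borel chains, and that a Borel linear order embeds in a lexicographic power $2^\alpha$ with $\alpha$ countable. Their theorems apply to each countable frame separately, but give neither first-order definitions nor information about finite frames.

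We borrow three devices from their proofs, following the exposition of Kanovei (2014): forcing with equivalent pairs, crossing two generic pairs to produce a cycle, and a tree construction of antichains. We apply these to first-order types. The use of Baire category in definability theory goes back to Reyes (1970), and our dichotomy is an order-theoretic relative of the definability theorem of Chang (1964) and Makkai (1964). The passage to finite frames needs a further argument, given in Lemma 7.

Section 2 states the representation results. Section 3 proves the dichotomy and Section 4 constructs the representations. Section 5 draws the consequences for probabilities and belief functions.

## 2 Definable Orderings of Propositions

### 2.1 Qualitative Possibility

Let $R$ be a preorder on a set $U$, with $uRv$ read as "$v$ is at least as possible as $u$." These are the frames of Boutilier's logic CT4O. Those in which $R$ is connected are the frames of CO.

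**Definition (Boutilier 1992)** The *possibility ordering* of $R$ is given, for $P,Q\subseteq U$, by

$$P\le_R Q \quad\text{iff}\quad \text{for every } u\in P \text{ there is } v\in Q \text{ with } uRv.$$

The *necessity ordering* puts $P$ at most as high as $Q$ iff $U\setminus Q\le_R U\setminus P$.

The first condition is expressed by $\overleftrightarrow{\Box}(P\supset\Diamond Q)$, where $\overleftrightarrow{\Box}$ ranges over all worlds. We write the more possible proposition on the right, reversing Boutilier's convention.

### 2.2 Comparisons

Fix a countable first-order language $\mathcal L$ with equality, and a theory $T$ whose models have at least two elements. A *frame* is a model of $T$. Its domain $W$ consists of *worlds*, and every subset of $W$ is a *proposition*. The letters $X,Y,Z$ are new unary predicates. Entailment and consistency are always understood relative to $T$.

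**Definition** A *comparison* is a sentence of $\mathcal L(X,Y)$, written $X\preceq Y$, that defines a reflexive and transitive relation on the propositions of every frame.

We write $\prec$ for the strict part, $\sim$ for equivalence and $\parallel$ for incomparability. A *level* is a $\sim$-class. A comparison is *total* if no frame has incomparable propositions. It is *thin* if, in each countable frame, every set of pairwise incomparable propositions is countable.

By the standard translation, this covers orderings defined by the global truth of a modal formula over an elementary class of frames. Any number of modalities for accessible or inaccessible worlds may be used.

A formula $\theta(\bar x,X)$ with $r$ free variables translates each proposition $A$ into the set
$$\theta(A)=\{\bar a\in W^r:\theta(\bar a,A)\}.$$

We can *merge* finitely many formulas $\theta_1,\dots,\theta_k$ into one. Add variables $z_0,\dots,z_k$, and take the disjunction over $j$ of "$\theta_j$, and $z_j$ is the only one of $z_1,\dots,z_k$ equal to $z_0$." Every tuple selects at most one instance of one $\theta_j$. Since there are at least two worlds, every instance is selected by some tuple.

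### 2.3 A Converse

**Theorem 1** *For every comparison, exactly one of the following holds.*

*(a) Some countable frame has $2^{\aleph_0}$ pairwise incomparable propositions.*

*(b) There is a formula $\chi(\bar x,X)$ such that*
$$\models\exists\bar x\,\chi(\bar x,X)\qquad\text{and}\qquad\chi(\bar x,X)\wedge\chi(\bar x,Y)\models X\preceq Y\vee Y\preceq X.$$

*In particular, a comparison is thin iff (b) holds.*

**Theorem 2** *For every thin comparison there are a number $r$, a formula $\kappa(\bar x,X)$ with $r$ free variables, and an $\mathcal L$-formula defining a preorder $R$ on $W^r$ in every frame, such that in every finite frame*
$$A\preceq B\quad\text{iff}\quad\kappa(A)\le_R\kappa(B).$$
*A finite frame with $n$ worlds has at most $n^r$ levels. If the comparison is total, $R$ can be taken connected.*

Conversely, any $\kappa$ and any definable connected preorder $R$ give a total comparison. On finite frames, then, the total comparisons are exactly the possibility orderings of translated propositions in definable CO-frames. The translation need not preserve unions, so the comparison itself need not obey the postulates of qualitative possibility.

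For infinite frames we need several orderings in succession. A *tower* with formulas $\theta_1,\dots,\theta_m$ starts with one *cell*, containing all propositions. At step $j$, each cell receives a connected preorder on tuples. Members $A,B$ of that cell are compared through $\theta_j(A),\theta_j(B)$, by possibility if $j$ is odd and by necessity if $j$ is even. The classes of tied members become the new cells. The tower orders two propositions by the first step at which they are not tied.

**Theorem 3** *For every total comparison there are formulas $\theta_1,\dots,\theta_m$ such that, in every frame, $\preceq$ is the ordering of some tower with these formulas. In every countable frame, the levels embed in the lexicographic order $\mathbb R^m$.*

**Example** Let the frames be linear orders. Put $A\preceq B$ if $A=B$, or if $A$ and $B$ agree above some world of $B\setminus A$. This is a comparison. On a frame of $n$ worlds it is the ordering by weights $1,2,4,\dots$, a chain of $2^n$ levels. A possibility ordering on $W^r$ has no chain of more than $n^r+1$ levels. Thus thinness cannot be dropped from Theorem 2, nor replaced by totality on the finite frames. On the other hand, thinness is not necessary for a representation: inclusion is the possibility ordering of the identity relation.

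**Example** Let a frame consist of $k$ named, disjoint chains. Compare propositions by their possibility in the first chain, break ties by the second, and so on. Chains of length $\ell$ give $(\ell+1)^k$ levels, so Theorem 2 needs $r\ge k$.

Chains isomorphic to $\mathbb Q$ give a copy of lexicographic $\mathbb R^k$, so Theorem 3 needs $m\ge k$. To recall why, take an embedding of $\mathbb R^k$ in $\mathbb R^m$. The first coordinates of the images of the slices $\{t\}\times\mathbb R^{k-1}$ span intervals with disjoint interiors. One of these intervals is a point, so $\mathbb R^{k-1}$ embeds in $\mathbb R^{m-1}$, and induction applies.

## 3 Chains and Antichains

### 3.1 Generic Pairs

Let $S_n$ be the set of complete types of $\mathcal L(X)$ in the variables $x_1,\dots,x_n$ that contain $T$. If $r$ is a complete type with several predicates $X_i$, let $r^i\in S_n$ be its restriction to $\mathcal L(X_i)$, with $X_i$ renamed $X$. An *extension* of a complete type is a complete type containing it, with the same predicates and possibly more variables.

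Besides compactness and Craig interpolation, we use the following standard facts (Chang and Keisler 1990).

**(R)** If two consistent sets of formulas contain the same complete type in their common language, their union is consistent. This is Robinson's theorem, with variables treated as constants.

**(E)** If $p$ extends $r^i$, then $r$ has an extension $s$ with $s^i=p$. Indeed, quantifying the new variables existentially in any formula of $p$ gives a formula of $r^i$.

**Definition** A *coupling* is an equivalence relation $\approx$, either on $\bigcup_nS_n$ or on the extensions of one fixed type, such that:

**(C1)** Equivalent types have the same variables and the same $\mathcal L$-part.

**(C2)** Equivalence is preserved by restriction to an initial segment of the variables, as long as the restrictions remain in the domain.

**(C3)** If $p\approx q$ and $p'$ extends $p$, then $p'\approx q'$ for some extension $q'$ of $q$.

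The pairs $p\approx q$ are the *nodes* of a forest under extension. Its infinite branches form a complete metric space, whose basic open sets consist of the branches through a node. A branch gives two complete types in $x_1,x_2,\dots$. Call it *witnessed* if, in each of these types, every existential formula has a witness among the variables.

By (C3), the witnessed branches are comeagre. By (C1) and the Henkin construction, each determines a countable frame with two propositions. The worlds are the variables modulo equality.

For every formula of $\mathcal L(X,Y)$, the witnessed branches whose structure satisfies it form a Borel set. This follows by induction, since quantifiers become countable unions and intersections. A node *forces* a sentence $\psi(X,Y)$ if comeagre many branches through it are witnessed and satisfy $\psi$.

Forcing persists under extension. By the Baire property, a node that does not force $\psi$ has an extension that forces $\neg\psi$. Also, if $(p,q)$ forces $\psi(X,Y)$, then $(q,p)$ forces $\psi(Y,X)$.

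Call a complete type $r$ with finitely many predicates *coherent* if, in each extension $s$ of $r$, all the $s^i$ are equivalent.

**Lemma 4** *Let $r,s$ be coherent, with $r^1\approx s^1$. Some frame has a tuple of worlds over which propositions $A_i$ realize $r$ and propositions $B_j$ realize $s$, such that each pair $(A_i,B_j)$ satisfies every sentence forced by $(r^i,s^j)$.*

*Proof.* Consider the tree of pairs $(\hat r,\hat s)$ extending $(r,s)$ with $\hat r^1\approx\hat s^1$. Any extension of one component can be matched in the other, by (C3) and (E). So its witnessed branches are comeagre too.

For each $i,j$, map $(\hat r,\hat s)$ to the node $(\hat r^i,\hat s^j)$. Every node extending this image is the image of an extension of $(\hat r,\hat s)$: apply (E) to both components and use coherence. The induced map on branches therefore pulls nowhere dense sets back to nowhere dense sets.

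There are only countably many forced sentences. By Baire's theorem, some witnessed branch avoids the preimages of all their exceptional sets. Its two types have the same $\mathcal L$-part, and give the required frame and propositions. ∎

### 3.2 The Dichotomy

We now prove Theorem 1. Under (b), the propositions of a countable frame are covered by countably many chains, so (a) fails.

Suppose (b) fails. Call $\chi$ a *chain formula* if it satisfies the second condition of (b). Merging chain formulas gives a chain formula. By compactness, some $b_0\in S_0$ therefore contains $\neg\exists\bar x\,\chi$ for every chain formula $\chi$. It follows that

$$p(X)\cup p(Y)\cup\{X\parallel Y\}\ \text{ is consistent for every extension } p \text{ of } b_0. \tag{1}$$

Otherwise some formula of $p$ would be a chain formula.

Let $b$ extend $b_0$. Join two extensions $p,q\in S_n$ of $b$ by an edge if $p(X)\cup q(Y)\cup\{X\parallel Y\}$ is consistent. Write $p\approx_b q$ if a finite path joins them. This is a coupling: edges restrict to edges, and (C3) follows by applying (E) along a path. If $b'$ extends $b$, then $p\approx_{b'}q$ implies $p\approx_bq$.

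**Claim** *Some node of $\approx_b$ forces $X\parallel Y$.*

Suppose not. Then every node forces comparability, so by symmetry some node $(p,q)$ forces $X\preceq Y$. Take a path $p=p_1,\dots,p_k=q$. By (1) we may assume $k\ge2$. By (R), some complete type $r$ has $r^i=p_i$ and contains $X_i\parallel X_{i+1}$ for all $i<k$. This type is coherent.

Apply Lemma 4 with $s=r$. Every $A_i$ is comparable with every $B_j$, and
$$A_1\preceq B_k,\qquad B_1\preceq A_k.$$
If $A\preceq B$, $A\parallel A'$ and $A'$ is comparable with $B$, then $A'\prec B$, since $B\preceq A'$ would give $A\preceq A'$. Moving along the $A_i$, we obtain $A_k\prec B_k$. The dual observation, applied along the $B_j$, gives $A_k\prec B_1$. This contradiction proves the claim.

We use the claim repeatedly to build an antichain. A *stage* is a finite binary tree, with a type $b_u$ at each inner vertex $u$ and a type $p_s$ at each leaf $s$. We write $\approx_u$ for $\approx_{b_u}$ and require that:

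- each type extends $b_0$ and the types at its ancestors;
- all leaf types have the same variables;
- $p_s\approx_up_t$ whenever the leaves $s,t$ descend from $u$.

Three operations produce new stages.

*Extending a leaf.* Any extension of one leaf type can be completed to an extension of all the leaf types. We argue by induction on the height. First complete the extension within the half of the tree containing that leaf. Use (C3) for the root's coupling to match it at one leaf of the other half. Then complete that half. Since lower couplings refine the root's coupling, the result is a stage.

*Extending a pair.* Let $u$ be the last common ancestor of leaves $s,t$. Any node of $\approx_u$ extending $(p_s,p_t)$ can be completed likewise. Complete the two subtrees under $u$ separately. Then move towards the root, matching and completing each sibling subtree as above.

*Splitting a leaf.* Put $b_s=p_s$, and choose a node $(p',q')$ of $\approx_s$ forcing $X\parallel Y$. Extend the other leaves to match $p'$. Give $s$ two children, labelled $p'$ and $q'$. Also fix dense open sets $D_{s,1},D_{s,2},\dots$ of branches through $(p',q')$, whose intersection contains only witnessed branches satisfying $X\parallel Y$.

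Begin with a single leaf labelled $b_0$. In round $k$, split each current leaf once, and add at least one variable. Then consider in turn every inner vertex $u$, every $j\le k$, and every pair of leaves $s,t$ under the left and right children of $u$. Extend the pair so that all branches through $(p_s,p_t)$ lie in $D_{u,j}$.

In the limit, each $z\in2^\omega$ gives a complete type $p_z$. Any two of these form a witnessed branch satisfying $X\parallel Y$, for the coupling at the vertex where they part. All have the same $\mathcal L$-part, so they describe propositions of one countable frame. This proves (a). ∎

## 4 A Possibilistic Representation

### 4.1 Separators

In this subsection the comparison is total. A pair of formulas $(\lambda(\bar x,X),\upsilon(\bar x,X))$ *separates $A$ from $B$* if $\lambda(\bar a,A)$ and $\upsilon(\bar a,B)$ hold for some $\bar a$.

**Definition** Let $\Delta_0=\emptyset$. An *$i$-separator* is a pair such that
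$$\Delta_i(X,Y),\ \lambda(\bar x,X),\ \upsilon(\bar x,Y)\ \models\ X\prec Y.$$
For each $i$-separator, $\Delta_{i+1}(X,Y)$ contains the sentence saying that it separates neither $X$ from $Y$ nor $Y$ from $X$. Let $\Delta=\bigcup_i\Delta_i$.

The sets $\Delta_i$ increase with $i$. Write $A\mathrel{E_i}B$ when $\Delta_i(A,B)$ holds.

**Lemma 5** *Each $E_i$ is an equivalence relation whose classes are convex under $\preceq$. Each $i$-separator $(\lambda,\upsilon)$ has a* midpoint*: a formula $\theta(\bar x,X)$ such that $(\lambda,\theta)$ and $(\neg\theta,\upsilon)$ are $i$-separators.*

*Proof.* The first assertion is trivial for $i=0$. Assume it for $i$. The sets
$$\Delta_i(X,Z)\cup\{\lambda(\bar x,X),\,Z\preceq X\},\qquad\Delta_i(Z,Y)\cup\{\upsilon(\bar x,Y),\,Y\preceq Z\}$$
are jointly inconsistent, because $E_i$ is transitive. Compactness and interpolation give $\theta(\bar x,Z)$, entailed by the second set and refuted by the first. By totality, $\theta$ is a midpoint.

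The relation $E_{i+1}$ is symmetric by definition. It is reflexive because $E_i$ is reflexive and $A\prec A$ is impossible. Suppose $(\lambda,\upsilon)$ separates $A$ from $B$ at $\bar a$, and let $C$ be any proposition. If $\theta(\bar a,C)$ holds, $(\lambda,\theta)$ separates $A$ from $C$. Otherwise $(\neg\theta,\upsilon)$ separates $C$ from $B$. This proves transitivity.

Finally, let $A\preceq C\preceq B$ and $A\mathrel{E_{i+1}}B$. All three propositions are $E_i$-equivalent, so no $i$-separator separates $C$ from $A$. Suppose one separates $A$ from $C$ at $\bar a$. Its midpoint holds of $B$ at $\bar a$, since otherwise $B\prec C$. But then $A$ is separated from $B$, a contradiction. ∎

**Lemma 6** $\Delta(X,Y)\models X\sim Y$.

*Proof.* For $p,q\in S_n$, put $p\approx q$ if $\Delta(X,Y)\cup p(X)\cup q(Y)$ is consistent. This is an equivalence relation by Lemma 5 and (R), and a coupling by (E). Every complete type in $X_1,X_2$ containing $\Delta(X_1,X_2)$ is coherent.

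If $p\approx q$, then
$$\Delta(X_1,X_2)\cup p(X_1)\cup q(X_2)\cup\{X_2\preceq X_1\} \tag{2}$$
is consistent. Otherwise compactness and totality would give an $i$-separator with $\lambda\in p$ and $\upsilon\in q$, and $\Delta_{i+1}$ would contradict $p(X)\cup q(Y)$.

Suppose $(p,q)$ forces $X\prec Y$. Apply Lemma 4 to two copies of a completion of (2). We obtain
$$A_1\prec B_2\preceq B_1\prec A_2\preceq A_1,$$
which is impossible. By symmetry, no node forces $Y\prec X$ either. Hence every node forces $X\sim Y$.

Now let $r$ be any completion of $\Delta(X_1,X_2)$. Lemma 4, applied to two copies of $r$, gives $A_1\sim B_1\sim A_2$. Therefore $r$ contains $X_1\sim X_2$. ∎

By compactness, finitely many separators suffice in Lemma 6. Each $i$-separator depends in turn on finitely many of smaller index. Collecting these and ordering them by index gives a finite list $(\lambda_1,\upsilon_1),\dots,(\lambda_k,\upsilon_k)$ such that, in every frame:

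**(S1)** If no pair before the $j$th separates $A,B$ in either direction, and the $j$th separates $A$ from $B$, then $A\prec B$.

**(S2)** If no pair in the list separates $A,B$ in either direction, then $A\sim B$.

### 4.2 Finite Frames

Call $\kappa(\bar x,X)$ a *certificate formula* if
$$\kappa(\bar x,X)\wedge\kappa(\bar x,Y)\models X\sim Y,$$
and $\kappa(A)\ne\emptyset$ for every proposition $A$ of every finite frame.

The *shadow* of a formula with extra predicates is the set of $\mathcal L$-formulas, in the same free variables, that it entails. We use the following fact.

**(Sh)** A complete $\mathcal L$-type containing the shadows of finitely many formulas is consistent with their conjunction, provided their extra predicates are disjoint.

Consistency with each formula follows from compactness. Joint consistency then follows from (R).

**Lemma 7** *Every total comparison has a certificate formula.*

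*Proof.* We construct formulas $\kappa_j$, for $j=0,\dots,k$, with two properties:

- in a finite frame, $\kappa_j(A)$ is never empty;
- in any frame, if $\kappa_j(A)$ meets $\kappa_j(B)$, none of the first $j$ pairs separates $A,B$ in either direction.

By (S2), $\kappa_k$ will be a certificate formula. Start with $\kappa_0=\top$.

Suppose $\kappa=\kappa_{j-1}$ is given, and write $(\lambda,\upsilon)$ for the $j$th pair. We drop the bars over tuples. Let $\pi(c,g,h;X,Y)$ be
$$\kappa(c,X)\wedge\kappa(c,Y)\wedge\upsilon(g,X)\wedge\lambda(h,Y)\wedge X\preceq Y.$$
Informally, this says that the threshold named by $g$ lies below the threshold named by $h$. We shall find in its shadow a formula that defines an *acyclic* relation for every $c$. The parameter $c$ is suppressed below.

First, the conjunction
$$\pi(g,h;X_1,Y_1)\wedge\pi(h,l;X_2,Y_2)\wedge\pi(l,g;X_3,Y_3)$$
is inconsistent. By (S1) it implies
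$$X_1\preceq Y_1\prec X_2\preceq Y_2\prec X_3\preceq Y_3\prec X_1.$$
By (Sh) and compactness, the shadow contains a formula $\rho_1(g,h)$ that has no closed walk of length three in any frame.

Second, suppose $\pi(g,h;X,Y)$ and $\pi(g',h';X',Y')$. Totality gives $X\preceq Y'$ or $X'\preceq Y$, and hence $\pi(g,h';X,Y')$ or $\pi(g',h;X',Y)$. By (Sh) and compactness again, the shadow contains a formula $\rho_2$ that entails $\rho_1$ and satisfies
$$\rho_2(g,h)\wedge\rho_2(g',h')\models\rho_1(g,h')\vee\rho_1(g',h). \tag{3}$$

These two conditions exclude $\rho_2$-cycles of every length. Suppose $\rho_2(g_i,g_{i+1})$ for all $i$ modulo $N$. Write $i\rightsquigarrow m$ for $\rho_1(g_i,g_m)$, and assume $i\rightsquigarrow m$. Applied to the edges $(i-1,i)$ and $(m+1,m+2)$, condition (3) gives
$$i-1\rightsquigarrow m+2\qquad\text{or}\qquad m+1\rightsquigarrow i.$$
The second alternative closes the walk $i,m,m+1$, so the first holds. Starting from $0\rightsquigarrow1$ and repeating this step $N-1$ times, we reach $1\rightsquigarrow-1$. This closes the walk $-1,0,1$, a contradiction.

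Now let $\kappa_j$ merge the two formulas
$$\kappa(c,X)\wedge\neg\exists h\,\upsilon(h,X),$$
$$\kappa(c,X)\wedge\upsilon(g,X)\wedge\neg\exists h\,\bigl(\upsilon(h,X)\wedge\rho_2(c,g,h)\bigr).$$
In a finite frame, take $c\in\kappa(A)$. By acyclicity, $\upsilon(A)$ is empty or has a $\rho_2$-maximal member. So $\kappa_j(A)\neq\emptyset$.

Suppose $A,B$ satisfy $\kappa_j$ at the same tuple. They share $c$, so no earlier pair separates them. If the tuple selects the first formula, the $j$th pair plainly does not separate them either. If it selects the second, suppose $\lambda(h,A)$ and $\upsilon(h,B)$. Then $\pi(c,g,h;A,A)$ holds, and so does $\rho_2(c,g,h)$. This contradicts the maximality of $g$ in $\upsilon(B)$. The other direction is symmetric. ∎

We can now prove Theorem 2. Given a thin comparison, take $\chi$ from Theorem 1 and add constants $c$ for its free variables. The sentence
$$\neg\chi(c,X)\vee\bigl(\chi(c,Y)\wedge X\preceq Y\bigr)$$
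is a total comparison for $T$ in the enlarged language. Let $\kappa'(c,d,X)$ be its certificate formula. With $c$ regarded as variables again, $\kappa=\chi\wedge\kappa'$ is a certificate formula for $\preceq$. Let $r$ be its number of free variables. In a finite frame, every level has a certificate and different levels share none. This gives the bound $n^r$.

It remains to define $R$. For $r$-tuples $u,v$, the certificate property gives
$$\kappa(u,X)\wedge\kappa(v,Y)\wedge X\preceq Y\ \models\ \bigl(\kappa(u,X')\wedge\kappa(v,Y')\bigr)\supset X'\preceq Y'.$$
An interpolant is an $\mathcal L$-formula $\sigma(u,v)$ such that
$$\kappa(u,X)\wedge\kappa(v,Y)\ \models\ (X\preceq Y)\equiv\sigma(u,v). \tag{4}$$

By (Sh) and (4), $\sigma$ is reflexive and transitive on the tuples satisfying the whole shadow of $\kappa$. It is also connected there if $\preceq$ is total. By compactness, the same is true on the tuples satisfying a single formula $\delta$ of that shadow. Define
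$$uRv\quad\text{iff}\quad\neg\delta(u)\vee\bigl(\delta(v)\wedge\sigma(u,v)\bigr).$$
This is a preorder in every frame, and is connected in the total case.

In a finite frame, $\kappa(A)$ and $\kappa(B)$ are nonempty. For all $u\in\kappa(A)$ and $v\in\kappa(B)$, (4) says that $uRv$ iff $A\preceq B$. Hence $\kappa(A)\le_R\kappa(B)$ iff $A\preceq B$. ∎

### 4.3 Infinite Frames

Assume again that the comparison is total. In an infinite frame, the maximal elements used in Lemma 7 may not exist. The earlier steps of a tower serve to remove the infinite chains responsible for this.

Given a cell $C$ and a formula $\theta$, the *features* of $\theta$ are the sets $f_a=\{A\in C:\theta(a,A)\}$. By merging $\theta$ with $\top$, we may always assume that $C$ is a feature.

**Lemma 8** *Let $\mathcal U$ be a family of upper sets of $C$, each a union of features of $\theta$. Put $\theta^+(x,y,X)=\theta(x,X)$, where $y$ is a tuple as long as $x$. There is a connected preorder $R$ such that, for $A,B\in C$, we have $\theta^+(A)\le_R\theta^+(B)$ iff every member of $\mathcal U$ containing $A$ contains $B$.*

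*Proof.* Add $C$ to $\mathcal U$. Let $\mathcal U_a$ be the nonempty chain of members that include $f_a$. If it has a least member, let $U_{a,b}$ be that member for every $b$. Otherwise choose $U_{a,b}\in\mathcal U_a$ not including $f_b$ when this is possible, and put $U_{a,b}=C$ when it is not.

Every $U\in\mathcal U_a$ includes some $U_{a,b}$. This is clear if there is a least member. If there is none, take $U'\subsetneq U$ in $\mathcal U_a$, and a feature $f_b$ included in $U$ but not in $U'$. Then $U_{a,b}$ does not include $f_b$, so $U_{a,b}\subseteq U$.

Put $(a,b)R(a',b')$ iff $U_{a,b}\supseteq U_{a',b'}$. For $U\in\mathcal U$, we have $A\in U$ iff $U_{a,b}\subseteq U$ for some $(a,b)\in\theta^+(A)$. The lemma follows. ∎

A possibility step can thus split a cell at any such family of upper sets. Reversing the order and using $\neg\theta^+$, a necessity step can do the same for lower sets. Both kinds of step respect $\preceq$ and keep cells convex. We use only these steps.

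To prove Theorem 3, we establish the following by induction on $i$.

**Claim** *For each finite $\Phi\subseteq\Delta_i$ there are $2i$ tower formulas and a formula $\gamma$ with this property: every frame has a tower with those formulas in which each $A$ belongs to a feature $f_A$ of $\gamma$, relative to its final cell, such that $\Phi(A,B)$ for all $B\in f_A$.*

For $i=0$, take $\gamma=\top$. Let $\Phi\subseteq\Delta_{i+1}$ come from a finite set $\Sigma$ of $i$-separators. Choose a midpoint for each member, and add the two resulting separators to obtain $\Sigma'$. Do the same with $\Sigma'$ to obtain $\Sigma''$. Call a set of propositions *safe* if, within it, separation of $B$ from $B'$ by a member of $\Sigma''$ implies $B\prec B'$.

The $E_i$-classes are safe and convex. By compactness, there is a finite $\Psi\subseteq\Delta_i$ such that the convex hull of $\{B:\Psi(A,B)\}$ is safe, for every $A$ in every frame. Apply the induction hypothesis to $\Psi$, obtaining $\gamma$, and fix a resulting cell $C$. Each $f_A$ then has a safe convex hull.

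*The two new steps.* Write $B\sqsubset B'$ if $B\prec B'$ and a member of $\Sigma'$ separates $B$ from $B'$. An infinite chain $B_0\sqsubset B_1\sqsubset\cdots$ in $C$ generates a lower set $D$ of $C$. We show that $D$ is a union of features of a fixed formula.

Let $A\in D$, say $A\preceq B_n$. If $f_A\subseteq D$, use $f_A$. Otherwise the convex hull of $f_A$ contains $B_n$ and $B_{n+1}$. Let $(\lambda,\upsilon)\in\Sigma'$ separate these at $a$, and let $\theta$ be its midpoint. Safety gives $\neg\theta(a,A)$, since $B_n\prec A$ is false. It also shows that each member of $f_A$ satisfying $\neg\theta(a,\cdot)$ is below $B_{n+1}$. So a feature of $\gamma\wedge\neg\theta$ contains $A$ and lies within $D$. Here the two conjuncts have separate variables. Only finitely many formulas arise, and we merge them.

Dually, the upper sets generated by infinite descending $\sqsubset$-chains are unions of features of a fixed formula. Use two steps to split $C$ at all these upper and lower sets.

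*The new feature.* Let $C'$ be the new cell of $A$. Let $N$ consist of those $B\in f_A\cap C'$ that a member of $\Sigma$ separates from $A$. Each such $B$ is strictly below $A$. An infinite ascending $\sqsubset$-chain in $N$ would generate a lower set that meets $C'$ and omits $A$, which the splitting has made impossible. So $N$, if nonempty, has a $\sqsubset$-maximal member $B$.

Let $(\lambda,\upsilon)\in\Sigma$ separate $B$ from $A$ at $a$, with midpoint $\theta$. Then $\theta(a,A)$ holds, since otherwise $A\prec A$. No $B'\in N$ satisfies $\theta(a,B')$, since that would give $B\sqsubset B'$. Thus one condition true of $A$ excludes all of $N$.

Dually, one negated midpoint excludes every member of $f_A\cap C'$ from which $\Sigma$ separates $A$. Conjoin these conditions, where needed, with $\gamma$, and merge the finitely many resulting formulas. This proves the claim.

By Lemma 6, some finite $\Phi\subseteq\Delta_i$ entails $X\sim Y$. For this $\Phi$, each $f_A$ lies within the level of $A$. Every upper set of a final cell is therefore a union of features, and one more possibility step separates all levels. The tower has $m=2i+1$ steps.

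In a countable frame, enumerate the tuples used at a step as $t_1,t_2,\dots$. For connected $R$, the ordering $\le_R$ is represented by the real number
$$\sum\{2^{-j}:t_jRv\text{ for some }v\in P\}.$$
Necessity is represented by the negative of this number for the complement of $P$. Assigning to each proposition its $m$ values, computed in its successive cells, embeds the levels in $\mathbb R^m$. ∎

## 5 Probabilities and Beliefs

Under a possibility measure, adding a world to a proposition usually changes nothing. Under a strictly positive probability, it always changes something. Theorem 2 implies that every thin comparison behaves in the first way on large finite frames.

Call a world $w$ *pivotal* for $A$ if $A\cup\{w\}\not\sim A\setminus\{w\}$. We use a theorem of Boppana (1997), which sharpens one of Linial, Mansour and Nisan (1993). If a Boolean function has a circuit of fixed depth $d$ and size $s$, with unbounded fan-in, then its average sensitivity is $O((\log s)^{d-1})$. Average sensitivity is the expected number of single-bit changes that alter the output at a uniformly random input.

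**Theorem 9** *For every thin comparison there is a constant $c$ with the following property. Let a finite frame have $n$ worlds, and let $I$ be any set of its worlds. For a uniformly random $A\subseteq I$, the expected number of pivotal worlds in $I$ is at most $c(\log_2 n)^c$.*

*Proof.* By Theorem 2, the levels can be numbered with $O(\log n)$ binary digits. For fixed $B$, expand the quantifiers of $A\sim B$ over the worlds. This gives a circuit of constant depth and polynomial size in the membership bits of $A\subseteq I$.

Each digit of the level of $A$ is a disjunction of at most $n^r$ such circuits. It therefore has average sensitivity at most $(\log_2 2n)^{O(1)}$. A pivotal world changes at least one digit, so summing over the digits gives the bound. ∎

**Corollary 10** *In the setting of Theorem 9, if $A\subsetneq B\subseteq I$ always implies $A\prec B$, then $|I|\le c(\log_2 n)^c$.*

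*Proof.* Every world of $I$ is pivotal for every $A\subseteq I$. ∎

Take $I=W$. A thin comparison can agree with a strictly positive probability measure only on finite frames of bounded size, however the measures and accessibility relations are chosen. The same holds for belief functions giving positive mass to every singleton, and for any refinement of a possibility ordering that respects strict inclusion. Auxiliary worlds of probability zero help only at great cost: representing $d$ worlds of positive probability takes at least $2^{(d/c)^{1/c}}$ worlds in all.

This locates the limit of the connection between modal logic and ε-semantics. Given a finite ranking, weight a world of rank $j$ by $\varepsilon^j$. Comparing propositions by order of magnitude as $\varepsilon\to0$ gives qualitative possibility, which Boutilier's formula defines on frames of every size. Comparing them by their actual weight, for any $\varepsilon>0$, gives an ordering that no thin comparison can match on arbitrarily large frames.

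## 6 Concluding Remarks

Over an elementary class of frames, a definable ordering of propositions either admits continuum many incomparable propositions on a countable frame, or reduces on finite frames to qualitative possibility. The reduction is to CO-frames for total orderings and to CT4O-frames for thin orderings in general. A qualitative calculus that is sensitive to every world on arbitrarily large finite frames must therefore give up thinness, the elementary class of frames, or the first-order truth condition. The lifting of Harrison-Trainor, Holliday and Icard (2017), for example, quantifies over injections.

The proofs of Theorems 1–3 do not use the fact that $X$ is unary. They apply equally to definable preferences among interpretations of a relation on a fixed domain.

Two questions remain. We do not know whether the accessibility relations in Theorem 3 can always be chosen definable from the frame and the cell. Nor do we know whether the polynomial bound on levels extends from elementary classes to every canonical modal logic that proves a comparison total.
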